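# Honest local coverage forces inflation: a proof by one use of Jensen's inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction threshold that is honestly valid at a fixed point over a Hölder ball must, at a constant baseline, exceed the oracle by order $(ng(x_0))^{-s/(2s+d)}$ on a majority of samples. This is the main theorem of the note [S]. It assumes a locally regular design, a regular one-parameter family of score laws, a class containing local bumps, a failure probability $0<\eta<\frac12$, and large $n$. We reprove it under the same assumptions by applying Jensen's inequality once, to the exponential moment of a sign. No testing lemma, total variation distance or Pinsker inequality is needed. The constants are explicit, and the forced inflation grows like $(\log(1/\eta))^{s/(2s+d)}$ for small $\eta$, a factor that the Pinsker argument loses. In the lognormal model with $s\le1$, the dependence on $\eta$ is optimal up to a constant factor.

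## 1 One guarantee, one inequality

Let $(X_i,R_i)_{i=1}^n$ be a calibration sample of covariates and nonnegative nonconformity scores. Given $X_i=x$, the score has a continuous, strictly increasing distribution function $F_{\theta(x)}$, where the field $\theta$ is unknown. Write $q_\alpha(u)=F_u^{-1}(1-\alpha)$. At a test point $x_0$ an oracle would report $[0,q_\alpha(\theta(x_0))]$. A procedure reports $[0,T_n]$, with $T_n=T_n(x_0)$ computed from the sample.

**Definition 1** (Honest local coverage). The threshold $T_n$ is *honest* over a class $\Theta$ if

$$
P_\theta\{T_n\ge q_\alpha(\theta(x_0))\}\ \ge\ 1-\eta\qquad\text{for every }\theta\in\Theta. \tag{1}
$$

The event in (1) says that the reported set has conditional coverage at least $1-\alpha$ at $x_0$. The cost of the guarantee is measured by

$$
S_\theta(T_n)=E_\theta\big[(T_n-q_\alpha(\theta(x_0)))_+\big].
$$

Theorem 3 of [S] bounds this cost from below, in the tradition of Low (1997) and Cai and Low (2004). Its proof is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). A constant field is compared with a local bump. Honesty is converted into a bound on a Neyman–Pearson frontier, the frontier is bounded through total variation, and total variation is bounded by Pinsker's inequality.

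We keep the constant field and the bump, and replace those three steps by the single line (7). The device in that line is classical, and is credited after the proof. Section 3 contains the whole argument. Sections 4 and 5 are supplements.

## 2 Assumptions

The assumptions are those of [S]. We omit its upper Lipschitz bound on $q_\alpha$, which is not used.

**Assumption 1** (Design). The covariate density satisfies $0<g_-\le g\le g_+<\infty$ near $x_0\in(0,1)^d$, and has a Lebesgue point at $x_0$.

The lower bound uses only the consequence

$$
P\{|X_i-x_0|\le h\}\ \le\ Mg(x_0)h^d\qquad\text{for all small }h. \tag{2}
$$

One may take $M=2^{d+1}$, since the ball has volume at most $(2h)^d$ and the average of $g$ over it tends to $g(x_0)>0$. If the Lebesgue point is dropped, $M=2^dg_+/g_-$ still works.

**Assumption 2** (Regular submodel). The pairs $(X_i,R_i)$ are i.i.d., with $X_i\sim g$. The admissible score laws include $R\mid X=x\sim F_{\theta(x)}$, for a family $\{F_u:u\in[\underline u,\overline u]\}$ that satisfies, locally in $u$ and $v$,

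$$
D_{\rm KL}(F_u\,\|\,F_v)\le K(u-v)^2,\qquad |q_\alpha(u)-q_\alpha(v)|\ge c_q|u-v|,
$$

with $K,c_q>0$. As in [S], the parameter is oriented so that $q_\alpha$ increases.

**Assumption 3** (Local bumps). Let $k=\lceil s\rceil-1$. The ball $\mathcal H^s(L)$ consists of the fields with values in $[\underline u,\overline u]$ whose $k$th derivatives have $(s-k)$-Hölder seminorm at most $L$. Let $\psi\in C^s$ be supported in the unit ball, with $\psi(0)=1$ and $|\psi|\le1$. For some $u_0\in(\underline u,\overline u)$ and $a_0,h_0>0$,

$$
\theta_{h,a}(x)=u_0+aLh^s\,\psi\Big(\frac{x-x_0}{h}\Big)
$$

belongs to $\mathcal H^s(L)$ whenever $0<h\le h_0$ and $0<a\le a_0$.

We need only the amplitude $a=a_0$, and only the inequalities of Assumption 2 for $u,v$ near $u_0$.

## 3 The lower bound

For $0<\eta<\frac12$ define the positive numbers

$$
\lambda=\tfrac12\log\frac{1-\eta}{\eta},\qquad \kappa=\tfrac12\log\frac1{4\eta(1-\eta)}.
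$$

Both $\eta e^{\lambda}$ and $(1-\eta)e^{-\lambda}$ equal $\sqrt{\eta(1-\eta)}$, so their sum is $e^{-\kappa}$.

**Theorem 2** (Theorem 3 of [S], with explicit constants). *Let Assumptions 1–3 hold, with $0<\alpha<1$ and $0<\eta<\frac12$. Put $\theta_0\equiv u_0$ and*

$$
r_n=L^{\frac d{2s+d}}\big(ng(x_0)\big)^{-\frac s{2s+d}},\qquad
c_1=c_qa_0\Big(\frac{\kappa}{2KMa_0^2}\Big)^{\frac s{2s+d}},\qquad
c_2=\frac12+\frac{\kappa}{4\lambda}.
$$

*There is an $n_0$, depending only on $\eta$ and the objects fixed in the assumptions, such that for $n\ge n_0$ every $T_n$ that is honest over $\mathcal H^s(L)$ satisfies*

$$
P_{\theta_0}\{T_n-q_\alpha(u_0)\ge c_1r_n\}\ \ge\ c_2\ >\ \tfrac12. \tag{3}
$$

*Consequently every median of the excess under $\theta_0$ is at least $c_1r_n$, and*

$$
\sup_{\theta\in\mathcal H^s(L)}S_\theta(T_n)\ \ge\ S_{\theta_0}(T_n)\ \ge\ c_1c_2r_n. \tag{4}
$$

*Proof.* Let $\theta_1=\theta_{h,a_0}$ be the bump of height $\delta=a_0Lh^s$, where $h$ solves

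$$
n\cdot Mg(x_0)h^d\cdot K\delta^2=\kappa/2. \tag{5}
$$

Then $c_q\delta=c_1r_n$. Since $h$ and $\delta$ tend to zero, (2) and the local conditions of Assumptions 2 and 3 apply from some $n_0$ on. Write $P_j$ and $E_j$ for probability and expectation under $\theta_j$.

*Information.* The log-likelihood ratio of the sample is¹

$$
\Lambda=\log\frac{dP_0}{dP_1}=\sum_{i=1}^n\log\frac{dF_{u_0}}{dF_{\theta_1(X_i)}}(R_i).
$$

Given $X_i$, the $i$th term has $P_0$-mean $D_{\rm KL}(F_{u_0}\|F_{\theta_1(X_i)})$. This is at most $K\delta^2$, and is zero unless $|X_i-x_0|\le h$. By (2) and (5),

$$
E_0\Lambda\le\kappa/2. \tag{6}
$$

*Inflation.* Let $\sigma=1$ on the event in (3) and $\sigma=-1$ off it. The oracle threshold under $\theta_1$ is $q_\alpha(u_0+\delta)\ge q_\alpha(u_0)+c_1r_n$, so honesty gives $P_1\{\sigma=-1\}\le\eta$. Therefore

$$
e^{-\kappa}=\eta e^{\lambda}+(1-\eta)e^{-\lambda}\ \ge\ E_1e^{-\lambda\sigma}\ =\ E_0e^{-\lambda\sigma-\Lambda}\ \ge\ e^{-\lambda E_0\sigma-\kappa/2}, \tag{7}
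$$

where the last step is Jensen's inequality together with (6). Comparing exponents gives $2P_0\{\sigma=1\}-1=E_0\sigma\ge\kappa/(2\lambda)$, which is (3). The median bound follows from $c_2>\frac12$, and (4) follows by taking expectations. $\square$

¹ The divergence in Assumption 2 is finite in both orders, so the two laws of $(X_i,R_i)$ are equivalent. They have the same $X_i$-marginal, so their density ratio is a jointly measurable version of the conditional ratio displayed. Each summand $\ell$ satisfies $E_0(-\ell)_+\le E_0e^{-\ell}=1$, which justifies conditioning and adding the means.

The Jensen step is the elementary half of the Gibbs, or Donsker–Varadhan, variational formula. The weight $\lambda$ minimizes the exponential moment of a biased sign, as in Chernoff bounds and in boosting (Freund and Schapire, 1997). Bounding the information by squared height times ball mass is also standard; Banerjee and Sarkar (2026) is a recent instance, completed there by Pinsker's inequality. Our contribution is to observe that honesty controls $E_1e^{-\lambda\sigma}$, that a majority is the statement $E_0\sigma>0$, and that Jensen's inequality alone connects the two.

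**Remark 3** (Larger majorities). The theorem in [S] asks only for $c_2>\frac12$, but its proof can reach any $c_2<1-\eta$ at the price of a smaller $c_1$. So can this one. Use a weight $t>0$ in place of $\lambda$, and put $t^2$ in place of $\kappa/2$ in (5). The inequalities in (7) then give

$$
E_0\sigma\ \ge\ -t^{-1}\log\big(\eta e^t+(1-\eta)e^{-t}\big)-t,
$$

and the right side tends to $1-2\eta$ as $t\downarrow0$.

## 4 Attainability in the lognormal model

The constant $c_1$ depends on $\eta$ through $\kappa^{s/(2s+d)}$. This factor cannot be improved in general. Take $0<s\le1$ and

$$
\log R_i=\theta(X_i)+\varepsilon_i,
$$

with i.i.d. standard normal errors independent of the design. Assumption 2 holds with $K=\frac12$ and $q_\alpha(u)=\exp(u+z_{1-\alpha})$, where $z_p=\Phi^{-1}(p)$.

We use a fixed-window version of the nearest-neighbour threshold in Proposition 4 of [S]. Define $h$ now by $ng(x_0)L^2h^{2s+d}=\kappa$, so that $Lh^s=\kappa^{s/(2s+d)}r_n$. Let $N$ count the observations with $|X_i-x_0|\le h$, and let $\bar Y$ be the average of their log-scores. Set

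$$
T_n=\exp\big\{\bar Y+Lh^s+z_{1-\eta}/\sqrt N+z_{1-\alpha}\big\}, \tag{8}
$$

and $T_n=q_\alpha(\overline u)$ when $N=0$. Let $v_d$ be the volume of the unit ball.

**Proposition 4** (The dependence on $\eta$ is attained). *In this model, under Assumption 1 and for each fixed $0<\eta<\frac12$, the threshold (8) is honest over $\mathcal H^s(L)$ for every $n$. At any constant baseline $\theta_0\equiv u_0$,*

$$
\limsup_{n\to\infty}P_{\theta_0}\big\{T_n-q_\alpha(u_0)\ge C\kappa^{\frac s{2s+d}}r_n\big\}\ \le\ \eta\ <\ \tfrac12,
$$

*where $C=2q_\alpha(\overline u)(1+8v_d^{-1/2})$ does not depend on $\eta$.*

*Proof.* *Honesty.* Write $z=z_{1-\eta}>0$ and condition on the design. If $N=0$ the threshold covers. Otherwise $\bar Y\ge\theta(x_0)-Lh^s+Z/\sqrt N$, where $Z$ is the normalized sum of the errors in the window and is standard normal. The threshold covers when $Z\ge-z$, which has probability $1-\eta$.

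*Excess.* For independent standard normals $Z_1,Z_2$,

$$
e^{-2\kappa}=1-(1-2\eta)^2=P\{\max(|Z_1|,|Z_2|)>z\}\le P\{Z_1^2+Z_2^2>z^2\}=e^{-z^2/2}.
$$

Hence $z\le2\sqrt\kappa$. The count $N$ is binomial with mean $(1+o(1))\,v_dng(x_0)h^d\to\infty$. By Chebyshev's inequality, $N\ge\frac14v_dng(x_0)h^d$ with probability tending to one. This event and $\{Z\le z\}$ therefore hold together with probability tending to $1-\eta$. When they do, at the baseline,

$$
\log\frac{T_n}{q_\alpha(u_0)}=Lh^s+\frac{Z+z}{\sqrt N}\ \le\ Lh^s+\frac{8\sqrt\kappa}{\sqrt{v_dng(x_0)h^d}}=\big(1+8v_d^{-1/2}\big)Lh^s.
$$

The right side tends to zero, and $e^t-1<2t$ for $0<t\le1$. For large $n$ this gives $T_n-q_\alpha(u_0)<CLh^s=C\kappa^{s/(2s+d)}r_n$. $\square$

So in this model the best constant $c_1$ for which a bound of the form (3) holds lies between two fixed multiples of $\kappa^{s/(2s+d)}$, over the whole range $0<\eta<\frac12$. The sample size from which this applies may depend on $\eta$.

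For Gaussian regression with fixed design more is known. Armstrong and Kolesár (2018) find the exact optimal quantiles of excess length for one-sided intervals, including at constant functions. Proposition 4 serves only to check the order in $\eta$ of Theorem 2, which assumes no Gaussian structure.

## 5 Unknown smoothness

The nonadaptation result, Theorem 6 of [S], follows as it does there.

**Corollary 5** (No adaptation). *Let $0<s_0<s_1$ and let the hypotheses of Theorem 2 hold with $s=s_0$. If $T_n$ is honest over $\mathcal H^{s_0}(L)\cup\mathcal H^{s_1}(L)$, then for $n\ge n_0$*

$$
\sup_{\theta\in\mathcal H^{s_1}(L)}S_\theta(T_n)\ \ge\ c_1c_2\,L^{\frac d{2s_0+d}}\big(ng(x_0)\big)^{-\frac{s_0}{2s_0+d}}.
$$

*Proof.* Apply (4) with $s=s_0$. The constant field $\theta_0$ also lies in $\mathcal H^{s_1}(L)$. $\square$

## 6 What it says for the two-point argument

The proof keeps the two hypotheses of [S] and a bound on the information between them. It drops the Neyman–Pearson frontier, total variation and Pinsker's inequality. It also drops the expansion of the kernel integral and the second tuning of the bump amplitude.

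The work has not moved into a citation. Pinsker's inequality has a standard proof from the Gibbs formula and Hoeffding's lemma (Boucheron, Lugosi and Massart, 2013, Chapter 4). Line (7) is the first of those two steps, written out. The second is unnecessary, because the exponential moment of a sign can be evaluated exactly.

The closest alternative is the reduction to Bernoulli laws by data processing. It is developed by Gerchinovitz, Ménard and Stoltz (2020), and applied to confidence widths by Shekhar and Ramdas (2023). That route first invokes the data-processing inequality and then bounds or inverts the Bernoulli divergence. Line (7) arrives directly at the tangent to that divergence at $\frac12$, which is all a majority statement requires.

The shorter route also tolerates more information. To certify a majority, Pinsker's inequality needs a divergence below $2(\frac12-\eta)^2<\frac12$, so its inflation constant stays bounded as $\eta\to0$. The argument in (7) certifies a majority whenever $E_0\Lambda<\kappa$, and

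$$
\kappa=-\tfrac12\log\big(1-4(\tfrac12-\eta)^2\big)\ \ge\ 2(\tfrac12-\eta)^2,\qquad \kappa\sim\tfrac12\log(1/\eta)\quad\text{as }\eta\to0.
$$

The quantity $2\kappa$ plays a related role in Ma, Verchand and Samworth (2024, Corollary 6), who obtain it for quantiles of estimation loss from the Bretagnolle–Huber inequality. No condition on $E_0\Lambda$ alone can go beyond $\kappa$ here. If the data are a single sign, fair under $P_0$ and negative with probability $\eta$ under $P_1$, then $E_0\Lambda=\kappa$ and there is no majority.

## References

[S] The source note on honest local coverage, Theorem 3, "Honest local coverage forces inflation". Title and author are omitted in the copy consulted.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Banerjee, B. and Sarkar, S. (2026). Training neural networks to be locally adaptive. arXiv:2611.22198.

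Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32, 1805–1840.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 119–139.

Gerchinovitz, S., Ménard, P. and Stoltz, G. (2020). Fano's inequality for random variables. *Statistical Science* 35, 178–201.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

Shekhar, S. and Ramdas, A. (2023). On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
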